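# When Does an App Invest in Its Users? Tight Alignment Guarantees and Friction under Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

An app that repeatedly chooses content can take revenue now or build the satisfaction that brings its user back. Calvano, Haghtalab, Vitercik and Zhao modeled this trade-off and solved it for deterministic, linear content. They left two questions open: exactly when does an app invest in satisfaction, and when does friction raise engagement among competing apps?

We answer the first question for nonlinear, stochastic content. Let $H$ be the maximal discounted customer lifetime, the natural scale of revenue. For generic finite content sets, every policy is matched by a lottery over monotone deterministic plans, up to $O(1)$ in revenue and $O(1/H)$ in the entire distribution of satisfaction. Conversely, every such lottery can be implemented with a revenue loss and a satisfaction shift of $O(\log H)$, and both logarithms are necessary. Demand need not be continuous. This gives matching necessary and sufficient conditions for alignment in terms of one scalar differential equation.

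We answer the second question for patient apps whose policies depend on their own content history. A threshold game with strategic complements gives attained upper and lower bounds on all equilibria. It also gives an exact condition for friction to raise the lowest or the highest equilibrium engagement.

## 1 Introduction

In the content selection model of Calvano, Haghtalab, Vitercik and Zhao [CHVZ24], each piece of content yields revenue for an app and an experience for its user. Experiences accumulate into satisfaction, and satisfaction determines how often the user shows up. A user who has left is harder to win back, an effect called *friction*. The app values only revenue, so whatever it does for the user is an investment in future engagement. This raises a basic question:

> *When does revenue maximization lead an app to keep its user satisfied?*

[CHVZ24] compute optimal policies when content is deterministic and linear and demand is piecewise constant. For general content they propose a sufficient condition for alignment. They close by asking for a tight characterization, and for the conditions under which friction raises engagement when apps compete. We make the following contributions.

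**A solution of the stochastic model.** A *plan* moves satisfaction deterministically and in one direction. We show that arbitrary policies achieve essentially the same pairs of revenue and satisfaction distribution as lotteries over plans (Theorem 3.1). Over a lifetime of $H$ interactions, random experiences add up to fluctuations of order $\sqrt H$. Yet the revenue error is $O(1)$ in one direction and $O(\log H)$ in the other, and the logarithm cannot be improved (Proposition 3.2).

These rates hold for every finite content set in which no item has mean experience exactly zero, and for linear content with bounded noise. For other bounded content sets the revenue error is $o(H)$. The constants depend on the user only through the ratio between the highest and lowest engagement levels.

**A tight alignment guarantee.** Fix a level $x^*$ and a fraction $\delta$. We determine how much revenue the app loses by leaving the user at or below $x^*$ for a $\delta$ fraction of discounted time. Our upper and lower bounds match up to logarithmic terms (Theorem 4.1). We also show that the sufficient condition stated in [CHVZ24] needs correction: a large lifetime value does not by itself imply alignment (Section 4.2).

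**Friction under competition.** In a multi-app extension of the model, a patient app chooses between *sustaining* its user and *harvesting* the user. It sustains when the sum of a friction term and its rivals' hold on the user exceeds an explicit threshold (Theorem 5.1). Friction and competition are therefore substitutes, and one app's investment can trigger another's. This determines when more friction raises the lowest or the highest equilibrium engagement (Corollary 5.2).

### 1.1 Related work

**Engagement and retention.** The model and its reformulation with state-dependent discounting are from [CHVZ24]. Aflaki and Popescu [AP14] study dynamic service levels for customer retention, and identify when service should be constant in the long run. Kanoria, Lobel and Lu [KLL23] exactly solve a diffusion model of churn with two service modes. We allow general bounded experiences and discontinuous demand, and we describe the outcomes of all policies.

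**Deterministic approximations.** State-dependent discounting goes back to Uzawa [Uza68]. Monotonicity of optimal paths in one-dimensional deterministic control is classical [Har87], as is duality with verification functions [Vin93]. Taylor expansion of an approximate value function is a standard way to analyze a Markov decision process [CHK+13, BGH20]. It needs derivative bounds that fail when demand jumps, and we replace them with a smoothing lemma for functions of bounded variation. Steering a random walk toward a safety buffer is also a known device, used for example by Kumar and Kleinberg [KK22] for bandits with knapsacks.

**Competition.** Competition through service quality is studied in [HP00, Gan02], and [DHR09] show that switching costs can intensify price competition. Our limiting game is a threshold model in the sense of [Gra78]. The iteration that bounds its equilibria follows the theory of supermodular games [MR90].

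## 2 Modeling Content Selection and Alignment

We use the model of [CHVZ24].

1. The user starts with satisfaction $0$ and interacts with the app at time $1$.
2. At each interaction the app picks content $i$. A fresh draw of a pair $(R_i,E_i)$ gives the app revenue $R_i$ and adds $E_i$ to the user's satisfaction, or *state*.
3. A user in state $x$ who has just interacted does so again at the next timestep with probability $f(x)$. Any other user does so with probability $(1-c)f(x)$. The *demand* $f$ is non-decreasing, and $c\in[0,1]$ is the *friction*.

A policy $\pi$ may use the whole history and private randomness. Its payoff $J(\pi)$ is its expected revenue discounted by $\gamma\in(0,1)$ per timestep. We write $J^*=\sup_\pi J(\pi)$.

**The content landscape.** We assume that $|E_i|\le K$ and $|\mathbb ER_i|\le K$, and that the set of pairs $(\mathbb EE_i,\mathbb ER_i)$ is compact. We also assume a real trade-off. Some content has positive mean experience, and every content with the maximal mean revenue $\bar r$ has negative mean experience.

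Let $r(v)$ be the highest mean revenue of a random mixture of content with mean experience $v$. We call showing this mixture *playing drift $v$*. The function $r$ is concave. Put $\rho=r(0)<\bar r$, and let $-\lambda$ be a supergradient of $r$ at $0$. Then $\lambda>0$ and
$$r(v)+\lambda v\le\rho\quad\text{for all }v.$$
Thus $\rho$ is the sustainable revenue per interaction, and $\lambda$ is the price of a unit of satisfaction.

Fix $m>0$ with $\pm m$ in the domain of $r$, and put
$$\ell=2\rho-r(m)-r(-m)\ge0.$$
We have $\ell\to0$ as $m\to0$. Call the landscape *regular* if $\ell=0$ for some $m$, and in that case use such an $m$. A finite landscape is regular if no content has mean experience exactly zero. The linear setting of [CHVZ24] is also regular, with or without mean-zero noise.

### 2.1 From Discounting to a Random Lifetime

Let $G$ be an independent, unobserved time with $\Pr(G\ge t)=\gamma^{t-1}$. Then $J(\pi)$ is the expected undiscounted revenue up to time $G$. Let $T$ be the number of interactions up to $G$. Let $x^{(t)}$ and $i^{(t)}$ be the state and content at the $t$-th interaction, and let $X$ be the state after the last one.

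We measure alignment by the law $\mu_\pi$ of $X$. The number $\mu_\pi(A)$ is the discounted fraction of time that satisfaction spends in $A$. The mean of $\mu_\pi$ is the user's total discounted experience.

After an interaction that leaves the state at $x$, another occurs by time $G$ with a probability $\beta(x)$ that does not depend on the past. This is the variable discount rate $\gamma\tilde f(x)$ of [CHVZ24]. If the state were frozen at $x$, the expected number of further interactions would be
$$U(x)=\frac{\beta(x)}{1-\beta(x)}=\frac{\gamma}{1-\gamma}\cdot\frac{(1-\gamma c)f(x)}{1-\gamma cf(x)}.$$
To see this, sum the recursion $P_{t+1}=(1-c)f+cfP_t$ for the probability of interacting at time $t$.

Put $H=\sup U$. Unless stated otherwise, we assume
$$H\ge2\qquad\text{and}\qquad H/\Lambda\le U(x)\le H\ \text{ for all }x.\tag{1}$$
If $f$ has limits $f^-\le f^+$ at $\mp\infty$, one can take $\Lambda=1/(f^-(1-cf^+))$ for every $\gamma$. Appendix A.6 also allows demand that drops to zero.

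**Throughout Sections 2–4, $C$ denotes constants that depend only on the landscape, $m$ and $\Lambda$.**

For functions $W$ and $\psi$, define the *residual*
$$\operatorname{res}_W(x,i)=\mathbb E\big[R_i+W(x+E_i)-W(x)\big]-\frac{W(x)-\psi(x)}{U(x)}.$$

**Lemma 2.1.** *For every policy, Lipschitz $W$ and bounded measurable $\psi$,*
$$J(\pi)+\int\psi\,d\mu_\pi=W(0)+\frac{W(0)-\psi(0)}{U(0)}+\mathbb E\sum_{t=1}^T\operatorname{res}_W(x^{(t)},i^{(t)}).$$

*Proof.* The variable $T$ has geometric tails, and $H/\Lambda\le\mathbb ET\le1+H$. On arrival at $x$, the ratio of the stopping probability to the continuation probability is $1/U(x)$. Hence
$$\mathbb E\varphi(X)=\mathbb E\sum_{t=2}^T\frac{\varphi(x^{(t)})}{U(x^{(t)})}\tag{2}$$
for every $\varphi$ of at most linear growth. Apply this with $\varphi=W-\psi$, and telescope the increments of $W$. ∎

## 3 Optimal Content Selection in General Settings

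A *plan* is a monotone Lipschitz path $\xi:[0,\infty)\to\mathbb R$ with $\xi(0)=0$ and with $\xi'$ in the domain of $r$. Its survival function, revenue and satisfaction distribution are
$$S(t)=\exp\Big(-\int_0^t\frac{ds}{U(\xi(s))}\Big),\qquad F(\xi)=\int_0^\infty r(\xi')S\,dt,\qquad\mu_\xi(A)=\int_0^\infty\frac{\mathbf 1_A(\xi)}{U(\xi)}S\,dt.$$
A *lottery* is a finite mixture of plans. Its revenue and distribution are the corresponding averages. We write $A^b$ for the set of points within distance $b$ of $A$.

**Theorem 3.1.** *The following hold for every demand, friction and discount factor satisfying (1).*

*(a) For every policy $\pi$ there is a lottery with revenue $F$ and distribution $\mu$ such that, for all half-lines $A$,*
$$F\ge J(\pi)-C-\ell H,\qquad|\mu(A)-\mu_\pi(A)|\le\frac CH.$$

*(b) For every lottery with revenue $F$ and distribution $\mu$ there is a policy $\pi$ such that, for all half-lines $A$,*
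$$J(\pi)\ge F-C\log H-\ell H,\qquad\mu_\pi(A^{C\log H})\ge\mu(A)-\frac{C\log H}H.$$

For regular landscapes the term $\ell H$ vanishes. For any other landscape, letting $m\to0$ slowly gives a revenue error and a shift of $o(H)$, and a probability error of $o(1)$, uniformly over demands.

The revenue loss and the shift in (b) have the right order whenever $\rho>0$ and every content can disappoint.

**Proposition 3.2.** *Suppose that $\rho>0$ and that, for some $a>0$, every content has $\Pr(E_i\le-a)\ge a$. There are $\Lambda,c_0>0$ and, for every large $H$, an instance satisfying (1) in which:*

- *the plan $\xi\equiv0$ earns $\rho H$, but $J^*\le\rho H-c_0\log H$;*
- *every policy with $\mu_\pi((-\infty,c_0\log H])\ge\frac12$ earns at most $\rho H-c_0\sqrt H$.*

The proof is in Appendix A.5.

### 3.1 A Scalar Equation for the Value of Satisfaction

We prove Theorem 3.1 by paying the app a bonus $\psi(X)$ and comparing optimal values. A *bonus* is a finite sum $\psi=\sum_ja_j\mathbf 1_{A_j}$, where $a_j\ge0$ and each $A_j$ is a closed half-line pointing in either direction. Put
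$$\|\psi\|=\sum_ja_j,\qquad\tau=1+\|\psi\|/H,\qquad\psi^b=\sum_ja_j\mathbf 1_{A_j^b}.$$

Define
$$h(p)=\max\Big\{\max_v\,[r(v)+pv],\ \ \rho+m|p-\lambda|\Big\}.$$
For a regular landscape this is simply $\max_i\mathbb E[R_i+pE_i]$. The function $h$ is convex and has minimum $\rho$ at $\lambda$. Away from $\lambda$, its slopes are at least $m$ in absolute value. So the equation $h(p)=\max(y,\rho)$ has solutions $p_-(y)\le\lambda\le p_+(y)$, which are monotone and $1/m$-Lipschitz in $y$.

The *shot from $w$* is the solution of
$$W(0)=w,\qquad W'(x)=p(x):=p_\pm\Big(\frac{W(x)-\psi(x)}{U(x)}\Big),\tag{3}$$
using $p_+$ to the right of $0$ and $p_-$ to the left. The right-hand side is measurable in $x$ and uniformly Lipschitz in $W$. So there is a unique absolutely continuous solution, and it increases with $w$.

Call $w$ *safe* if its shot satisfies $W\ge\rho U+\psi$ everywhere. The right side is the payoff from holding the user at $x$ forever. Let $w^*(\psi)$ be the infimum of the safe values.

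**Lemma 3.3.** *For every bonus $\psi$:*

*(i) $w^*(\psi)-\ell H\le\sup_\xi\big[F(\xi)+\int\psi\,d\mu_\xi\big]\le w^*(\psi)$.*

*(ii) Every policy has $J(\pi)+\int\psi\,d\mu_\pi\le w^*(\psi)+C\tau$.*

*(iii) Some randomized policy that depends only on the current state has*
$$J(\pi)+\int\psi^{C\log H}d\mu_\pi\ge w^*(\psi)-\ell H-C\tau\log H.$$

This is the main technical step, and we prove it in Appendix A. The key fact is that the slope of a shot has total variation $O(\tau)$, however irregular the demand is. A policy might still profit from noise by lingering near a kink of $W$. We rule this out by rounding off all the kinks at a total cost proportional to that variation.

**Lemma 3.4.** *Let $\mathcal C\subset\mathbb R\times\mathbb R^d$ be nonempty, bounded and convex, and let $\varepsilon>0$. Suppose that for all $a\ge0$,*
$$J+a\cdot u\le\sup_{(F,v)\in\mathcal C}(F+a\cdot v)+e+\varepsilon\|a\|_1.$$
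*Then some $(F,v)\in\mathcal C$ has $F\ge J-e-1$ and $v_j\ge u_j-2\varepsilon$ for all $j$.*

*Proof.* Otherwise a nonzero vector $(a_0,a)\ge0$ separates $\mathcal C$ from this orthant. That is,
$$a_0F+a\cdot v\le a_0(J-e-1)+a\cdot u-2\varepsilon\|a\|_1\quad\text{on }\mathcal C.$$
If $a_0>0$, this contradicts the hypothesis for $a/a_0$. If $a_0=0$, it contradicts the hypothesis for a large multiple of $a$. ∎

*Proof of Theorem 3.1.* For (a), parts (i) and (ii) of Lemma 3.3 give, for every bonus,
$$J(\pi)+\int\psi\,d\mu_\pi\le\sup_\xi\Big[F(\xi)+\int\psi\,d\mu_\xi\Big]+\ell H+C+\varepsilon\|\psi\|,\qquad\varepsilon=C/H.$$
For each integer $j$ with $0<j\varepsilon<1$, list the smallest closed left half-line and the smallest closed right half-line of $\mu_\pi$-mass at least $j\varepsilon$. Apply Lemma 3.4 to the revenues of lotteries and the masses they give to this list.

Every closed half-line $A$ with $\mu_\pi(A)>\varepsilon$ contains a listed one of mass at least $\mu_\pi(A)-\varepsilon$. So the resulting lottery has $\mu(A)\ge\mu_\pi(A)-3\varepsilon$ for all closed half-lines. Taking limits extends this to open half-lines, and taking complements gives the reverse inequality.

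For (b), parts (i) and (iii) give
$$F+\int\psi\,d\mu\le\sup_\pi\Big[J(\pi)+\int\psi^{C\log H}d\mu_\pi\Big]+\ell H+C\log H+\frac{C\log H}H\|\psi\|.$$
Policies are closed under initial randomization. So the same argument applies, now with the quantiles of $\mu$. ∎

### 3.2 Computing Near-Optimal Policies

**Corollary 3.5.** *Consider a regular landscape with $n$ contents and a demand with $k$ levels. A policy with payoff at least $J^*-C\log H$ can be computed with $O(n\log n+kn\log H)$ arithmetic operations and evaluations of $\exp$ and $\log$.*

*Proof.* Take $\psi=0$ and compute the at most $n$ linear pieces of $h$. On each interval of constant demand, (3) is autonomous and piecewise linear. Its solution is monotone there, meets each piece at most once, and has a closed form on each piece. So a shot takes $O(kn)$ operations. Bisection finds an unsafe $w\ge w^*-1$ in $O(\log H)$ shots, and Appendix A.4 reads a policy off that shot. ∎

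## 4 Characterizing Alignment

### 4.1 A Tight Alignment Guarantee

In this subsection the landscape is regular. Define the *cost of misalignment* by
$$L(x^*,\delta)=J^*-\sup\big\{J(\pi):\mu_\pi((-\infty,x^*])\ge\delta\big\},$$
with $L=\infty$ if no policy qualifies. If $L>0$, every optimal policy keeps the user above $x^*$ for more than a $1-\delta$ fraction of the time. The size of $L$ measures the strength of that incentive. We compare it with a quantity that involves only equation (3):
$$L_0(x^*,\delta)=\sup_{s\ge0}\Big[w^*(0)-w^*\big(s\mathbf 1_{(-\infty,x^*]}\big)+s\delta\Big].$$

**Theorem 4.1.** *For every instance satisfying (1), every $x^*$ and every $\delta$,*
$$L_0\Big(x^*,\,\delta-\frac CH\Big)-C\log H\ \le\ L(x^*,\delta)\ \le\ L_0\Big(x^*-C\log H,\ \delta+\frac{C\log H}H\Big)+C\log H.$$

*Proof.* Let $A=(-\infty,x^*]$. Lemma 3.3 gives $w^*(0)-C\log H\le J^*\le w^*(0)+C$.

If $\mu_\pi(A)\ge\delta$, then Lemma 3.3(ii) gives $J(\pi)\le w^*(s\mathbf 1_A)-s(\delta-C/H)+C$ for every $s\ge0$. This proves the lower bound.

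For the upper bound, let $b=C\log H$ with the constant of Lemma 3.3(iii). Put $\delta'=\delta+2b/H$ and $L'=L_0(x^*-b,\delta')$. We may assume $L'$ is finite. For all $s\ge0$,
$$w^*(0)-L'+s\delta'\le w^*\big(s\mathbf 1_{(-\infty,x^*-b]}\big)\le\sup_\pi\big[J(\pi)+s\mu_\pi(A)\big]+b+sb/H.$$
By Lemma 3.4, some policy has $\mu_\pi(A)\ge\delta$ and $J(\pi)\ge w^*(0)-L'-b-1$. ∎

The criterion is simplest when the threshold is the user's current state. Let $F^+$ and $F^-$ be the suprema of revenue over non-decreasing and over non-increasing plans. By the proof of Lemma 3.3(i), they are the infima of those $w$ whose shot with $\psi=0$ stays above $\rho U$ on $[0,\infty)$ and on $(-\infty,0]$, respectively. Call $I=F^+-F^-$ the *investment index*. Translating $f$ defines it at any other state.

**Corollary 4.2.** *Let $\pi$ be optimal. If $I>0$, then $\mu_\pi((-\infty,0))\le C\log H/I$. If $I<0$, then $\mu_\pi((0,\infty))\le C\log H/|I|$.*

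*Proof.* Suppose $I>0$, and let $\delta=\mu_\pi((-\infty,0))$. The lottery of Theorem 3.1(a) puts weight at least $\delta-C/H$ on non-increasing plans. Hence
$$F^+-C\log H\le J^*\le F^+-(\delta-C/H)I+C.$$
Since $I\le2KH$, the claim follows. The other case is symmetric. ∎

**The role of modified demand elasticity.** Let $\eta=(\log\tilde f)'$ be the modified demand elasticity of [CHVZ24], so that $U'=\eta U(1+U)$. Suppose an optimal plan stops at a point $y$ where $f$ is differentiable. Moving a further $\varepsilon$ at speed $m$ changes its continuation revenue by $\varepsilon(\rho U'(y)-\lambda)+o(\varepsilon)$. Therefore
$$\rho\,\eta(y)\,U(y)\big(1+U(y)\big)=\lambda.$$
So elasticity identifies the candidate resting points. Whether the app goes to one of them is a global question, which (3) decides.

### 4.2 Why Alignment Must Be Measured in Discounted Time

[CHVZ24] measure alignment by the limiting fraction of interactions spent below $x^*$. For noisy finite landscapes, alignment in that sense never holds.

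**Proposition 4.3.** *Suppose the landscape is finite, every content has $\Pr(E_i<0)>0$, $\inf f>0$ and $c<1$. Then for every $\gamma$ and every optimal policy, $x^{(t)}\to-\infty$ almost surely.*

The proof is in Appendix B.

Theorem 4.5 of [CHVZ24] asserts alignment once $J^*$ exceeds a constant multiple of $\log(1/\gamma)/(\delta\,\eta(x^*))$. Take an instance of Proposition 4.3 with $\bar r>0$ and $f'(x^*)>0$, and let $\gamma\to1$. Then $\eta(x^*)=\Theta(1-\gamma)$, so this threshold stays bounded while $J^*\to\infty$. That statement therefore cannot hold with a constant independent of $\gamma$. Corollary 5.3 shows that the same condition is also insufficient in discounted time.

## 5 Friction and Engagement under Competition

Consider $n$ apps and one user. App $j$ has its own landscape, with constants $\rho_j$ and $\bar r_j$, which need not be regular. It has its own state $x_j$ and a demand $f_j$ with limits $0<f_j^-<f_j^+<1$. It also has a prominence $q_j>0$, where $\sum_jq_j\le1$. The friction is $c<1$.

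At each timestep the user is either idle or on one app, starting on app $1$.

- After a step on app $j$, the user stays with probability $f_j(x_j)$ and otherwise becomes idle.
- After an idle step, the user opens app $j$ with probability $(1-c)q_jf_j(x_j)$.

For $n=q_1=1$ this is the original model. We fix these data and let $\gamma\to1$. In this section $H=1/(1-\gamma)$.

A sequence of policy profiles is an *equilibrium* if no app can gain more than $o(H)$ by deviating. A policy is *non-reactive* if it depends only on the app's own past content, revenues, experiences and private randomness. This includes the simple policies of [CHVZ24].

App $j$ *sustains* if the expected discounted sum of $f_j^+-f_j(x_j)$ over its interactions is $o(H)$. It *harvests* if the same holds for $f_j(x_j)-f_j^-$. Two benchmark policies realize these outcomes. The policy $\sigma_j^+$ always plays drift $H^{-1/4}$, and $\sigma_j^-$ always shows a fixed revenue-maximizing content.

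Let $\omega_j^\pm=f_j^\pm/(1-f_j^\pm)$. For a set $S$ of apps, let $\omega_j(S)$ equal $\omega_j^+$ if $j\in S$ and $\omega_j^-$ otherwise. Define the *pressure* on app $i$ and its *threshold* by
$$Z_i(S)=\frac1{1-c}+\sum_{j\ne i}q_j\omega_j(S),\qquad\zeta_i=\frac{q_i(\bar r_i-\rho_i)\,\omega_i^+\omega_i^-}{\rho_i\omega_i^+-\bar r_i\omega_i^-}.$$
We set $\zeta_i=\infty$ if the denominator is not positive. Pressure increases with $S$. So $S\mapsto\{i:Z_i(S)>\zeta_i\}$ has a least fixed point $S_{\min}(c)$, and $S\mapsto\{i:Z_i(S)\ge\zeta_i\}$ has a greatest fixed point $S_{\max}(c)$.

**Theorem 5.1.**

*(a) Let the apps in $S$ play $\sigma^+$ and the others play $\sigma^-$. This is an equilibrium, even against deviations that observe the entire history, if and only if $Z_i(S)\ge\zeta_i$ for all $i\in S$ and $Z_i(S)\le\zeta_i$ for all $i\notin S$. In particular, $S_{\min}(c)$ and $S_{\max}(c)$ give equilibria.*

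*(b) In every equilibrium of non-reactive policies, all apps in $S_{\min}(c)$ sustain and all apps outside $S_{\max}(c)$ harvest.*

The proof is in Appendix C. Call the expected discounted fraction of time spent on some app the *engagement*. Call app $i$ *convertible* if $\rho_i\omega_i^+>\bar r_i\omega_i^-$.

**Corollary 5.2.** *Over equilibria of non-reactive policies, the lowest and highest limiting engagement equal*
$$\frac{(1-c)\sum_jq_j\omega_j(S)}{1+(1-c)\sum_jq_j\omega_j(S)}$$
*at $S=S_{\min}(c)$ and at $S=S_{\max}(c)$. Both sets grow with $c$. Some increase in friction raises the lowest engagement if and only if some convertible app lies outside $S_{\min}(0)$. The same holds for the highest engagement and $S_{\max}(0)$.*

*Proof.* The formula follows from Theorem 5.1 and the counting identity (7) in Appendix C. Pressure increases with $c$ and tends to infinity as $c\to1$. So both sets grow to the set of convertible apps. The displayed expression decreases in $c$ while $S$ is constant, and it jumps upward whenever $S$ grows. ∎

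**Example.** Take two identical apps with $q=\frac12$, $\rho=\bar r/2>0$, $f^-=\frac23$ and $f^+=\frac67$. Then $\zeta=3$. Without friction, mutual harvesting is an equilibrium, with engagement $\frac23$. Once $c>\frac12$, both apps sustain in every non-reactive equilibrium. For $c$ just above $\frac12$, engagement is close to $\frac34$.

For one app, the proof of Theorem 5.1(a) covers all policies and gives a closed-form test.

**Corollary 5.3.** *In the original model with $0<f^-<f^+<1$ and $c<1$, optimal policies sustain as $\gamma\to1$ if*
$$\frac{\rho f^+}{1-cf^+}>\frac{\bar rf^-}{1-cf^-}.$$
*They harvest if the strict inequality is reversed.*

## 6 Discussion

For regular landscapes, the app's incentives are determined up to logarithmic terms by the mean revenue and mean experience of its content. Noise matters through a buffer of order $\log H$, which the app must hold above a steep drop in demand. For a patient app, investment is decided by the two extremes of demand and by how long a departed user stays away.

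Several cases remain open. For landscapes that are not regular we prove only an $o(H)$ error. Our constants grow with $\Lambda$, so we do not cover demand that decays gradually to zero. The results on competition concern one natural extension of the model, with demands fixed as $\gamma\to1$. We have not classified equilibria in which apps react to one another, where threats may support other outcomes.

## A Omitted Proofs and Additional Results for Section 3

We write $\operatorname{Var}$ for pointwise total variation. Define $\theta>0$ by $e^{\theta K}-1=m/(2K)$.

### A.1 Properties of Shots

**Choosing drifts.** For $p\ge\lambda$ there is a drift $v\ge m$, and for $p\le\lambda$ there is a drift $v\le-m$, such that
$$r(v)+pv\ge h(p)-\ell.\tag{4}$$
Indeed, let $p\ge\lambda$. Every $v\le m$ has
$$r(v)+pv\le\rho+m(p-\lambda)\le r(m)+pm+\ell.$$
So the largest maximizer of $r(v)+pv$ over $v\ge m$ satisfies (4). The other case is symmetric.

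**Bounds.** Put $\Gamma=h(0)U+\psi$ and $M=|h(0)|H+\|\psi\|$. Then
$$-KH\le\rho U+\psi\le\Gamma\le M\le C\tau H.$$
To the right of $0$, a shot increases. To the left, its slope has the sign of $\Gamma-W$. So once a shot is at least $M$, it stays so as we move away from $0$. In particular $w=M$ is safe, and $-KH\le w^*\le M$.

**Lemma A.1.** *On any interval containing $0$ on which $-KH-1\le W\le M$, we have $\sup|p|+\operatorname{Var}(p)\le C\tau$.*

*Proof.* On the right, $W$ is monotone, so its variation is at most $C\tau H$. Going left from $0$, $W$ always moves away from $\Gamma$. Thus $|W-\Gamma|$ grows at rate $|W'|$, apart from changes in $\Gamma$. It follows that
$$\int|W'|\le\sup|W-\Gamma|+\operatorname{Var}(\Gamma)\le C\tau H.$$
The function $1/U$ is monotone and at most $\Lambda/H$, and $\operatorname{Var}(\psi)\le\|\psi\|$. So $(W-\psi)/U$ has sup norm and variation at most $C\tau$. Finally, $p_\pm$ are Lipschitz, and the change of branch at $0$ adds at most $2\sup|p|$. ∎

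**Safe shots.** For a safe $w$, let $\bar W=\min(W,M)$. Let $\bar p=p$ where $W<M$, and $\bar p=0$ elsewhere. Then $\bar W$ is bounded with derivative $\bar p$, we have $\operatorname{Var}(\bar p)\le C\tau$, and
$$h(\bar p(x))\le\frac{\bar W(x)-\psi(x)}{U(x)}\quad\text{for every }x.\tag{5}$$

**Unsafe shots.** For an unsafe $w$ there is a point $y$ such that
$$W(y)<\rho U(y)+\psi(y),\qquad\text{while}\qquad h(p)\ge\frac{W-\psi}U\ \text{ everywhere}.\tag{6}$$
If $w\ge-KH-1$, we may choose $y$ so that $-KH-1\le W\le M$ between $0$ and $y$. The upper bound is automatic. If $W$ reaches $-KH-1$ on the way, replace $y$ by the first such point.

### A.2 Proof of Lemma 3.3(i)

For a safe $w$ and any plan, (5) gives
$$\frac d{dt}\big[S\,\bar W(\xi)\big]\le-S\Big(r(\xi')+\frac{\psi(\xi)}{U(\xi)}\Big)\quad\text{almost everywhere}.$$
Integrating shows that the plan's revenue plus bonus is at most $w$.

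For an unsafe $w$, travel from $0$ to $y$ using the drift that (4) assigns to $p(x)$, and then stop. While traveling, (4) and (6) give
$$\frac d{dt}\big[S\,W(\xi)\big]\ge-S\Big(r(\xi')+\frac{\psi(\xi)}{U(\xi)}+\ell\Big).$$
The continuation payoff on arrival is $\rho U(y)+\psi(y)>W(y)$. Since $\int S\,dt\le H$, the plan earns at least $w-\ell H$. ∎

### A.3 Proof of Lemma 3.3(ii)

**Lemma A.2 (smoothing).** *For every $q:\mathbb R\to\mathbb R$ of bounded variation there is a function $\hat q$ such that:*

1. *$\hat q(x)$ lies between $0$ and $q(x)$ for every $x$;*
2. *$|\hat q(x+s)-\hat q(x)|\le\frac m{2K}|q(x)-\hat q(x)|$ for every $x$ and all $|s|\le K$;*
3. *$\int|q-\hat q|\le(K+1/\theta)\operatorname{Var}(q)$.*

*Proof.* For $A\subseteq\mathbb R$ define
$$\chi_A(x)=1-\exp\big(-\theta(\operatorname{dist}(x,A^c)-K)_+\big).$$
Then $0\le\chi_A\le\mathbf 1_A$. We claim that for $|s|\le K$,
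$$|\chi_A(x+s)-\chi_A(x)|\le\frac m{2K}\big(\mathbf 1_A(x)-\chi_A(x)\big).$$
If $x\notin A$, or if $A=\mathbb R$, both sides vanish. Otherwise the claim holds because $\log(1-\chi_A)$ is $\theta$-Lipschitz.

Each finite endpoint of a component of $A$ contributes at most $K+1/\theta$ to $\int(\mathbf 1_A-\chi_A)$. So this integral is at most $(K+1/\theta)\operatorname{Var}(\mathbf 1_A)$.

Now set
$$\hat q=\int_0^\infty\big(\chi_{\{q>t\}}-\chi_{\{q<-t\}}\big)\,dt.$$
If $q(x)\ge0$, all the negative terms vanish on $[x-K,x+K]$. If $q(x)\le0$, all the positive terms do. Integrating the bounds above over $t$ therefore gives properties 1 and 2. Property 3 follows from the one-dimensional coarea formula. ∎

Take the safe value $w=w^*+1$, and apply Lemma A.2 to $q=\bar p-\lambda$. Define
$$\hat W(x)=\bar W(0)+\int_{\mathbb R}|q-\hat q|+\int_0^x(\lambda+\hat q).$$
Then $\hat W\ge\bar W$ everywhere, and $\hat W(0)\le w^*+C\tau$. For every state $x$ and content $i$,
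$$
\begin{aligned}
\mathbb E\big[R_i+\hat W(x+E_i)-\hat W(x)\big]
&\le h(\lambda+\hat q(x))+\tfrac m2|q(x)-\hat q(x)|\\
&\le h(\lambda+q(x))\\
&\le\frac{\hat W(x)-\psi(x)}{U(x)}.
\end{aligned}
$$
The first line uses property 2. The second uses property 1 and the fact that $h$ rises at rate at least $m$ away from $\lambda$. The third uses (5).

So every residual of $\hat W$ is non-positive. Since $(\hat W(0)-\psi(0))/U(0)\le C\tau$, Lemma 2.1 completes the proof. ∎

### A.4 Proof of Lemma 3.3(iii)

**Lemma A.3.** *Suppose a policy plays drift at least $m$ below a point $z$, and drift at most $-m$ above it. Let $\varphi>0$ be such that $\log\varphi$ is $\theta$-Lipschitz, $\varphi\le H^{-2}$ on $[z,\infty)$, and $\int_0^\infty\varphi\le2/\theta$. Then $\mathbb E\sum_{t\le T}\varphi(x^{(t)})\le C$. The mirror statement also holds.*

*Proof.* Let $u(x)=\int_0^x\varphi$, so that $u\le2/\theta$. By the choice of $\theta$, the expected increment of $u$ under drift $v$ is within $\frac m2\varphi(x)$ of $v\varphi(x)$. It is therefore at least $\frac m2\varphi(x)$ when $x<z$, and at least $-2KH^{-2}$ otherwise. Summing up to $T\wedge n$ and letting $n\to\infty$ gives
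$$\frac m2\,\mathbb E\sum_{t\le T}\varphi(x^{(t)})\mathbf 1[x^{(t)}<z]\le\frac2\theta+2KH^{-2}\,\mathbb ET.$$
The remaining terms contribute at most $H^{-2}\mathbb ET$. ∎

**The policy.** Take any unsafe $w\ge w^*-1$, with $y$ as in Appendix A.1. Put $B=2\theta^{-1}\log H$. Let $z=y+B$ if $\rho\ge0$, and $z=y-B$ otherwise. The interval $Q=[z-B,z+B]$ has $y$ as an endpoint, and $\rho U(x)\ge\rho U(y)$ on $Q$.

Let $e$ be the point of $Q$ nearest to $0$. It lies between $0$ and $y$. Let $D$ be the interval from $0$ to $e$ with $e$ removed, which is empty if $0\in Q$.

On $D$, play the drift toward $y$ that (4) assigns to $p(x)$. Elsewhere, play drift $m$ below $z$ and drift $-m$ from $z$ upward. Lemma A.3 applies to this policy.

**The test function.** Let $V$ equal $W$ on $D\cup\{e\}$, extended continuously with slope $\lambda$. Its slope $g$ equals $p$ on $D$ and $\lambda$ elsewhere. By Lemma A.1, $\operatorname{Var}(g)\le C\tau$. We apply Lemma 2.1 to $V$ with the bonus $\psi^{2B}$. At state $x$ the policy's drift satisfies $r(v)+g(x)v\ge h(g(x))-\ell$, so its expected residual is at least
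$$-\ell-K\operatorname{Var}\big(g;[x-K,x+K]\big)+\Big[h(g(x))-\frac{V(x)-\psi^{2B}(x)}{U(x)}\Big].$$

**The variation term.** The variation measure of $g$ is carried by the closure of $D$. Every point $a$ there is at distance at least $B$ from $z$. Lemma A.3 with $\varphi(x)=e^{-\theta|x-a|}$ bounds the expected number of visits to $[a-K,a+K]$ by $C$. Integrating over $a$ against the variation measure, this term costs at most $C\tau$ in total.

**The bracket.** There are three regions.

- On $D$, the bracket is non-negative by (6).
- On $Q$, we have $V(x)\le W(y)+C\tau B$ and $\psi^{2B}(x)\ge\psi(y)$. By (6), $V(x)-\psi^{2B}(x)\le\rho U(x)+C\tau B$. Since $h(\lambda)=\rho$, the bracket is at least $-C\tau B/H$. This costs at most $C\tau B$ in total.
- At distance $d>0$ from the interval $D\cup Q$, the bracket is at least $-C\tau(1+d)\ge-C\tau e^{\theta d}$. The left endpoint $a$ of this interval satisfies $a\le\min(0,z-B)$. So Lemma A.3 with $\varphi(x)=e^{-\theta(x-a)}$ bounds the total cost on the left by $C\tau$. The right side is symmetric.

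Finally, $V(0)=w$ and $(V(0)-\psi^{2B}(0))/U(0)\ge-C\tau$. Lemma 2.1 now gives
$$J(\pi)+\int\psi^{2B}d\mu_\pi\ge w-\ell(1+H)-C\tau\log H.\qquad∎$$

### A.5 Proof of Proposition 3.2

Put $\Lambda=2(K+\lambda K+1)/\rho$, $c=0$ and $\gamma=H/(1+H)$. Let $f=1$ on $[0,\infty)$ and $f=1/\Lambda$ below $0$. Then $U=Hf$, and the constant plan earns $\rho H$.

Apply Lemma 2.1 with $\psi=0$ and $W(x)=\rho H+\lambda\max(x,-K)$. Residuals are at most $-\lambda x/H$ for $x\ge0$. For large $H$, they are at most $-1$ for $x<0$.

Let $n=\Theta(\log H)$ be the largest integer with $(a/2)^n\ge H^{-1/2}$. Let $N_-$, $N_0$ and $N_+$ be the expected numbers of interactions in $(-\infty,0)$, $[0,na)$ and $[na,\infty)$.

For large $H$ we have $\beta\ge\frac12$. So from any state in $[0,na)$, with probability at least $(a/2)^n$, the interaction $n$ steps later takes place and has a negative state. Hence $N_-\ge H^{-1/2}N_0$, and
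$$\rho H+\rho-J(\pi)\ \ge\ N_-+\frac{\lambda na}HN_+\ \ge\ \frac{N_-+N_0}{2\sqrt H}+\frac{\lambda na}HN_+.$$
Since $N_-+N_0+N_+\ge H/\Lambda$, the right side is at least $\lambda na/\Lambda$ for large $H$. This proves the first claim. If $\mu_\pi((-\infty,na))\ge\frac12$, then (2) gives $N_-+N_0\ge H/(2\Lambda)$. This proves the second. ∎

### A.6 Users Who Leave Permanently

Suppose that $\rho\ge0$, that $f=0$ below some level $a\le-B$, and that (1) holds on $[a,\infty)$. Then Theorem 3.1 remains true, with plans confined to $[a,\infty)$ and with states below $a$ recorded as $a$.

To see this, solve (3) only on $[a,\infty)$. Lemma 2.1 gains the term $\mathbb E[(\psi(a)-W(X))\mathbf 1[X<a]]$.

In Appendix A.3, extend $\bar W$ by a constant to the left of $a$. The new term is non-positive because $\bar W(a)\ge\psi(a)$.

In Appendix A.4 we have $z\ge a+B$. The drift estimate in Lemma A.3, with $\varphi(x)=e^{-\theta(x-a)}$, gives
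$$\Pr(X<a)\le\mathbb E\varphi(X)\le\varphi(0)+2K\theta H^{-2}\,\mathbb ET\le C/H.$$
So the new term is at least $-C\tau$. The rest of the proof is unchanged.

## B Omitted Proofs for Section 4

*Proof of Proposition 4.3.* The value function satisfies
$$V(x)=\max_i\mathbb E\big[R_i+(\beta V)(x+E_i)\big].$$
Experiences are bounded, $\beta\le\gamma$, and $\beta$ has limits at $\pm\infty$. Hence $V(x)\to\bar r/(1-\beta(\pm\infty))$ as $x\to\pm\infty$, and the continuation values of different contents become equal in the limit.

The landscape is finite. So outside some interval $[-a,a]$, only revenue-maximizing contents attain the maximum. An optimal policy attains it at every interaction almost surely, and there are infinitely many interactions. Its drift outside $[-a,a]$ is therefore at most a negative constant.

It follows that from any state above $a$, the state returns to $(-\infty,a]$ almost surely. From there, a bounded run of negative experiences takes it far below $-a$ with probability bounded away from zero. By Azuma's inequality, it then tends to $-\infty$ without returning with probability at least $\frac12$.

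So the conditional probability that $x^{(t)}\to-\infty$ is always bounded away from zero. By Lévy's zero–one law, this event has probability one. ∎

## C Omitted Proofs for Section 5

### C.1 Counting Sessions

Put $a_j=(1-c)q_j$ and $\omega_j(x)=f_j(x)/(1-f_j(x))$. The dynamics can be described as follows. After an idle step, the user begins a possibly empty *session* of app $j$ with probability $a_j$. A session tosses coins with success probability $f_j(x_j)$. Each success is an interaction, and the first failure leads to an idle step.

Let $N$ be the expected number of idle steps up to time $G$. Let $\nu_j$ be the expected counting measure of the states at which app $j$'s interactions up to $G$ begin, and let $T_j$ be its total mass. A coin tossed at state $x$ is $1/\omega_j(x)$ times as likely to fail as to succeed, and each completed session contains one failure. So for all policies,
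$$N+\sum_jT_j=H,\qquad a_jN=\int\frac{d\nu_j(x)}{\omega_j(x)}+O(1).\tag{7}$$
Thus $T_j$ lies between $a_j\omega_j^-N$ and $a_j\omega_j^+N$, up to $O(1)$. App $j$ sustains if and only if $T_j=a_j\omega_j^+N+o(H)$. It harvests if and only if $T_j=a_j\omega_j^-N+o(H)$.

Under $\sigma_j^+$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, the state exceeds $\sqrt H$ at every interaction after the first $H^{7/8}$. Under $\sigma_j^-$ it is likewise below $-\sqrt H$. So these policies sustain and harvest, respectively, whatever the other apps do.

### C.2 A Revenue Bound

Define
$$\kappa_i=\frac{\bar r_i-\rho_i}{1/\omega_i^--1/\omega_i^+}>0,\qquad b_i=\rho_i-\frac{\kappa_i}{\omega_i^+}=\bar r_i-\frac{\kappa_i}{\omega_i^-},\qquad\Delta_i(S)=b_iZ_i(S)-\kappa_iq_i.$$
If $b_i>0$, then $\zeta_i=\kappa_iq_i/b_i$. Otherwise $\zeta_i=\infty$. So $\Delta_i(S)$ has the sign of $Z_i(S)-\zeta_i$.

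**Lemma C.1.** *Uniformly over all policy profiles, app $i$'s payoff satisfies*
$$J_i\le\kappa_ia_iN+b_iT_i+o(H).$$
*Equality holds up to $o(H)$ if app $i$ plays $\sigma_i^+$ or $\sigma_i^-$.*

*Proof.* Drop the index $i$. Let $u$ vanish below $-2\sqrt H$. Let $u'$ rise linearly to $1$ on $[-2\sqrt H,-\sqrt H]$ and equal $1$ afterwards. Then $u\ge0$ and $u(0)=O(\sqrt H)$.

Under drift $v$ at state $x$, the mean revenue plus the mean increment of $\lambda u$ is at most
$$r(v)+\lambda u'(x)v+O(H^{-1/2}).$$
The first two terms sum to at most $\rho$ when $u'(x)=1$, and to at most $\bar r$ always. Summing over interactions gives
$$J\le\rho T+(\bar r-\rho)\,\nu\big((-\infty,-\sqrt H)\big)+O(\sqrt H).$$
By (7),
$$\nu\big((-\infty,-\sqrt H)\big)\Big(\frac1{\omega(-\sqrt H)}-\frac1{\omega^+}\Big)\le aN-\frac T{\omega^+}+O(1).$$
Since $\omega(-\sqrt H)\to\omega^-$, the inequality follows.

Under $\sigma^+$ we have $J=\rho T+o(H)$ and $aN=T/\omega^++o(H)$. Under $\sigma^-$ we have $J=\bar rT$ and $aN=T/\omega^-+o(H)$. Both give equality. ∎

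### C.3 Proof of Theorem 5.1(a) and Corollary 5.3

Suppose the rivals of app $i$ follow the benchmarks given by $S$. Whatever app $i$ does, (7) gives $H=T_i+(1-c)Z_i(S)N+o(H)$. Lemma C.1 becomes
$$J_i\le b_iH-(1-c)\Delta_i(S)N+o(H),$$
with equality for both benchmarks.

Up to $o(H)$, the policy $\sigma_i^+$ minimizes $N$ and $\sigma_i^-$ maximizes it. These two values of $N$ differ by $\Theta(H)$. So $\sigma_i^+$ is a best response up to $o(H)$ exactly when $\Delta_i(S)\ge0$, and $\sigma_i^-$ is one exactly when $\Delta_i(S)\le0$. This proves (a).

If $\Delta_i(S)\ne0$, every such best response attains the corresponding extreme value of $N$ up to $o(H)$. It therefore sustains or harvests according to the sign. For $n=q_1=1$, the inequality $\Delta_1>0$ rearranges to the one in Corollary 5.3. ∎

### C.4 Proof of Theorem 5.1(b)

All policies below are non-reactive. The law of each app's sequence of states and session lengths then depends only on its own policy.

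**Step 1: whether an app sustains or harvests does not depend on its rivals.** Let $\varphi\ge0$ be bounded, and let $s_t$ be the time of app $j$'s $t$-th interaction. Then
$$\int\varphi\,d\nu_j=\sum_t\mathbb E\big[\gamma^{s_t-1}\varphi(x_j^{(t)})\big].$$
We claim that this is $o(H)$ if and only if $\sum_{t\le AH}\mathbb E\varphi(x_j^{(t)})=o(H)$ for every fixed $A$. The latter condition involves only app $j$'s policy.

One direction follows from $s_t\ge t$. For the other, all demands are bounded away from $0$ and $1$, so $\mathbb Es_t=O(t)$ under every profile. For every fixed $A'$, Markov's inequality gives
$$\sum_{t\le AH}\mathbb E\varphi(x_j^{(t)})\le\gamma^{-A'H}\int\varphi\,d\nu_j+O(A^2H/A').$$
Divide by $H$, let $H\to\infty$, and then let $A'\to\infty$.

**Step 2: a coupling.** Let app $i$ switch to $\sigma_i^+$, and mark the new profile by primes. Use the same $G$, the same choices after idle steps, and the same rival sessions in both profiles. Generate app $i$'s coins from shared uniform variables, indexed by session and by position within the session.

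Let $Y_k$ and $Y_k'$ be the lengths of app $i$'s $k$-th session in the two profiles. Let $Y_k^\circ$ be the length that the same variables give under constant demand $f_i^+$. Then $Y_k\le Y_k^\circ$ and $Y_k'\le Y_k^\circ$.

Fix $\varepsilon>0$. From session $\varepsilon H$ onward, the state under $\sigma_i^+$ exceeds $\sqrt H$ with probability $1-o(1)$. Since $Y_k^\circ$ is geometric, $\mathbb E[Y_k^\circ-Y_k']\to0$ uniformly over $k\ge\varepsilon H$. So $D=\sum_{k\le G+1}(Y_k^\circ-Y_k')$ has mean $o(H)$.

Any idle step or rival interaction that occurs by time $G$ in the new profile occurs by time $G+D$ in the old one. Hence $d:=N-N'\ge-o(H)$, and
$$\int\varphi\,d\nu_j'\le\int\varphi\,d\nu_j+o(H)$$
for every $j\ne i$ and bounded $\varphi\ge0$. Take $\varphi=1-\omega_j^-/\omega_j(\cdot)$ and $\varphi=\omega_j^+/\omega_j(\cdot)-1$. By (7),
$$a_j\omega_j^-d-o(H)\le T_j-T_j'\le a_j\omega_j^+d+o(H).\tag{8}$$

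For a switch to $\sigma_i^-$, compare with constant demand $f_i^-$ instead. The same argument gives $d:=N'-N\ge-o(H)$, and (8) holds with $T_j'-T_j$ in the middle.

**Step 3: sustaining spreads.** Suppose that in an equilibrium all apps in $S$ sustain, and that $\Delta_i(S)>0$. Then $b_i>0$. Let app $i$ switch to $\sigma_i^+$.

By Step 1, the upper bound in (8) is attained up to $o(H)$ for rivals in $S$. Using the lower bound for the other rivals,
$$T_i'-T_i=d+\sum_{j\ne i}(T_j-T_j')\ge(1-c)Z_i(S)\,d-o(H).$$
By Lemma C.1, the deviation gains at least
$$-\kappa_ia_id+b_i(T_i'-T_i)-o(H)\ge(1-c)\Delta_i(S)\,d-o(H).$$
Equilibrium therefore forces $d=o(H)$, and then (8) gives $T_i'-T_i=o(H)$. Since $\sigma_i^+$ sustains, $T_i=a_i\omega_i^+N+o(H)$. So app $i$ was already sustaining. Iterating from $S=\emptyset$ reaches $S_{\min}(c)$.

**Step 4: harvesting spreads.** Suppose that all apps outside $S$ harvest, and that $\Delta_i(S)<0$. Let app $i$ switch to $\sigma_i^-$. Steps 1 and 2 give
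$$-o(H)\le T_i-T_i'\le(1-c)Z_i(S)\,d+o(H).$$
By Lemma C.1, the gain is at least $\kappa_ia_id-b_i(T_i-T_i')-o(H)$.

If $b_i>0$, this is at least $(1-c)|\Delta_i(S)|\,d-o(H)$. If $b_i\le0$, it is at least $\kappa_ia_id-o(H)$. In both cases equilibrium forces $d=o(H)$, so app $i$ was already harvesting. Iterating downward from the set of all apps reaches $S_{\max}(c)$. ∎
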